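# The Bit Complexity of Deterministic Quantization and Device Selection in High-Dimensional Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uplink traffic is a main cost of federated learning (FL). AQUILA reduces it with two deterministic tools, adaptive quantization and self-triggered device selection, but its analysis bounds only the number of rounds. This paper determines how many bits any deterministic method needs when the dimension exceeds the iteration count of gradient descent by a logarithmic factor. Local computation, broadcasts, silence and the initial gradients are free, and each upload pays for a short header.

For $M\ge2$ devices with $L$-smooth losses on $\mathbb R^d$ and initial gap $\Delta$, finding an $\epsilon$-stationary point takes $\Theta(MdL\Delta/\epsilon^2)$ bits for small $\epsilon$. Under the $\mu$-Polyak-Łojasiewicz condition, with $L/\mu$ and $\Delta/\epsilon$ above an absolute constant, reaching error $\epsilon$ takes $\Theta(Md(L/\mu)\log(\Delta/\epsilon))$ bits. If device $m$ has smoothness $L_m$ and trains a nested submodel of size $d_m$, the factor $MdL$ becomes $(\sum_m\sqrt{L_md_m})^2/M$. This is tight for a bounded number of device tiers, each having at least two devices and meeting the corresponding size conditions. The lower bounds rest on a multiparty lifting lemma and a smooth embedding of the lifted problem.

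## I. Introduction

In federated learning, many devices train one model while their data stay local. Models are large and uplinks are slow, so much work aims to send fewer or shorter messages. LAG [2] lets a device stay silent when its gradient has barely changed, and LAQ [3] also quantizes the change. AQUILA, due to Zhao et al. [1], adapts the precision to each device and couples it with a new skipping rule. It is deterministic by design: its authors argue against both stochastic rounding and random device sampling.

AQUILA's theorems show, under an assumption on the quantization errors, that it needs about as many rounds as gradient descent. They do not show that any upload is skipped. One may therefore hope that a better quantizer, trigger or local solver would give a much smaller bit count. The known lower bounds leave this open. Those for arbitrary protocols do not grow with the iteration count, and those that do grow restrict the algorithm or count oracle calls.

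We answer the question for all deterministic protocols in high dimension. Each device knows its entire loss and may encode it in any way. The initial gradients are given, and only uploads, including a logarithmic header, are charged. There are three contributions.

- **Tight bounds for identical device parameters.** Let $T=L\Delta/\epsilon^2$ in the non-convex case and $T=(L/\mu)\log(\Delta/\epsilon)$ under the Polyak-Łojasiewicz (PŁ) condition, with the ratios involved sufficiently large. For $M\ge2$ and $d$ at least $T$ times a logarithm, the optimal cost is $\Theta(MdT)$ bits. So the worst-case bit count implied by [1] can be improved by a factor $\log d$ and no more.
- **A square-root law for heterogeneous devices.** Skipping thresholds proportional to $\sqrt{L_md_m}$ replace $MdL$ by $(\sum_m\sqrt{L_md_m})^2/M$. For $R$ tiers of at least two devices, each meeting the size conditions, this is optimal within a factor $O(R^2)$.
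- **A lifting lemma that gains the number of devices.** It turns a decision-tree bound into a communication bound proportional to both $M$ and the block length, although every message is public.

## II. Background and Related Works

A server and $M$ devices minimize $f=\frac1M\sum_mf_m$ over $\mathbb R^d$. Norms are Euclidean and $\log$ has base two. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1 (Tasks).** In an instance, $f_m$ has an $L_m$-Lipschitz gradient, where $L_m>0$, and depends only on the first $d_m$ coordinates. Also $f(0)-\inf f\le\Delta$.

- Task NC is to output $\theta$ with $\|\nabla f(\theta)\|\le\epsilon$. Here we put $H=\Delta/\epsilon^2$.
- Task PL is to output $\theta$ with $f(\theta)-\inf f\le\epsilon\le\Delta/2$, given that $\|\nabla f\|^2\ge2\mu(f-\inf f)$ everywhere. Here we put $H=\mu^{-1}\log(\Delta/\epsilon)$.

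The constants $L_m$ are those of [1, Assumption 1], and the sizes $d_m$ model the nested submodels in its experiments. Write

$$\bar L=\frac1M\sum_mL_m,\qquad \mathcal C=\frac1M\Big(\sum_m\sqrt{L_md_m}\Big)^2 .$$

**Definition 2 (Deterministic protocol).** All parameters and the gradients $\nabla f_m(0)$ are public. In each of at most $K$ rounds, the devices in turn either stay silent or upload a self-delimiting bit string. Each action is an arbitrary function of the device's loss and the public history, which contains all earlier actions. The output is a function of that history. An upload costs its length plus a header of $\lceil\log(MK+1)\rceil$ bits naming the sender and round. Nothing else is charged.

The header keeps timing from being a free channel. The model covers AQUILA at any finite precision, as well as deterministic error feedback, local training and second-order methods.

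AQUILA stores an estimate $q_m$ of each local gradient. Device $m$ quantizes the innovation $\nabla f_m(\theta)-q_m$ with at most $\log(\sqrt d+1)$ bits per coordinate. It skips when the result and its error are small compared with the last model change. With $L_m=L$ and a learning rate of order $1/L$, the round bounds of [1] give $O(MdLH\log d)$ bits under its Assumption 3.

**Table I. Lower bounds for distributed optimization.**

| Work | Objective | Algorithms covered | Order of the bound |
|---|---|---|---|
| Tsitsiklis and Luo [6] | convex, two devices | all deterministic | $d\log(1/\epsilon)$ bits |
| Alistarh and Korhonen [7] | quadratic | all point-to-point | $Md$ bits times a logarithm |
| Huang et al. [9] | non-convex | zero-respecting, worst-case compressor of variance $\omega$ | $(1+\omega)L\Delta/\epsilon^2$ rounds |
| Peng et al. [13] | non-convex | randomized first-order | $\sqrt ML\Delta/\epsilon^2$ oracle calls |
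| **This paper** | non-convex or PŁ, large $d$ | all deterministic | $MdLH$ bits |

**Related works on communication bounds.** Besides Table I, Ghadiri et al. [8] study the bit complexity of convex problems. Woodworth and Srebro [12] separate deterministic from randomized oracle complexity for convex sums. Alistarh and Korhonen [7] ask how bit complexity depends on the condition number. We answer the deterministic PŁ version of that question, but not the strongly convex one. On the algorithmic side, convergence of lazy aggregation with contractive compression is proved in [4].

**Related works on the proof techniques.** Lemma 2 follows the Raz-McKenzie simulation [14], [15] in the form of Chattopadhyay et al. [16], who used random Hamming balls for a two-party gadget. Our addition is to postpone each query until a constant fraction of the devices have paid for it. Lifted search problems have been embedded in equilibrium and local search problems in [17], [18]. Chain-like objectives come from Carmon et al. [10], and their geometric rescaling for PŁ functions from Yue et al. [11].

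## III. Square-Root Thresholds in Device Selection

This section gives the upper bounds. It combines lazy aggregation with two known ideas: dividing an error budget among sources [19], and variable-length coding of quantized coordinates [20]. We assume here that every $d_m$ is at least the header length.

### A. Selection criterion and quantizer

Device $m$ has a threshold $\tau_m$ and computes $v=\nabla f_m(\theta)-q_m$. It skips if $\|v\|\le\tau_m$. Otherwise it rounds the $d_m$ coordinates of $v$ to the nearest multiples of $\tau_m/\sqrt{d_m}$ and sends the resulting integers in signed unary. Both sides add the rounded vector to $q_m$. The remaining error is at most $\tau_m/2$ after an upload and at most $\tau_m$ after a skip.

**Lemma 1.** *If $q_m$ is initially exact and the model travels a path of length $P$, device $m$ sends at most $10L_md_mP/\tau_m$ bits. An initial error of at most $2\tau_m$ adds at most $10d_m$ bits.*

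*Proof.* An integer $k$ takes $|k|+2$ bits. With its header, an upload therefore costs at most $d_m\|v\|/\tau_m+3.5d_m\le5d_m\|v\|/\tau_m$. Let $P'$ be the distance travelled since the previous upload, or since the start. Then $\tau_m<\|v\|\le\tau_m/2+L_mP'$, so $\|v\|\le2L_mP'$. Summing gives the first claim. With an initial error, the first upload instead has $\|v\|\le2\tau_m+L_mP'$. ∎

### B. Optimal thresholds

The average $\bar q$ of the $q_m$ is within $\frac1M\sum_m\tau_m$ of $\nabla f$. We therefore minimize $\sum_mL_md_m/\tau_m$ subject to $\frac1M\sum_m\tau_m=\epsilon/4$. By Cauchy-Schwarz the minimum is $4\mathcal C/\epsilon$, attained at

$$\tau_m=\frac{\epsilon M\sqrt{L_md_m}}{4\sum_j\sqrt{L_jd_j}}.\tag{1}$$

**Algorithm 1.** Start from $\theta=0$ and $q_m=\nabla f_m(0)$, and repeat:

1. Every device applies the rule above with threshold (1).
2. If $\|\bar q\|\le3\epsilon/4$, the server outputs $\theta$.
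3. Otherwise it broadcasts $\theta\leftarrow\theta-\alpha\bar q$, where $\alpha=1/(3\bar L)$.

**Theorem 1.** *Suppose that every $d_m$ is at least the header length. Algorithm 1 solves Task NC within $1+11\bar LH$ rounds and $107\,\mathcal CH$ bits. With restarts it solves Task PL within $O((\bar L+\mu)H)$ rounds and $O(\mathcal CH+\sum_md_m\log(\Delta/\epsilon))$ bits.*

*Proof.* Since $\|\bar q-\nabla f\|\le\epsilon/4$, the output is $\epsilon$-stationary. When a step is taken, this error is at most $\|\bar q\|/3$. Smoothness then shows that $f$ drops by at least $\alpha(\frac23-\frac16)\|\bar q\|^2=\frac\alpha2\|\bar q\|^2$. Hence there are at most $\frac{32}3\bar L\Delta/\epsilon^2$ steps, of total length at most $8\Delta/(3\epsilon)$. Lemma 1 gives the bit count.

For Task PL, run phases $j=1,\dots,\lceil\log_4(\Delta/\epsilon)\rceil$ with gradient target $(2\mu\Delta4^{-j})^{1/2}$, keeping $\theta$ and the $q_m$ between phases. Phase $j$ ends with gap at most $\Delta4^{-j}$. Thresholds halve between phases, so each phase takes $O(1+\bar L/\mu)$ rounds and $O(\mathcal C/\mu+\sum_md_m)$ bits. ∎

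## IV. Theoretical Derivation of the Lower Bounds

The hard instance hides $J$ labels. A label is cheap to check, but learning it takes $\Omega(d)$ bits from each of many devices. The objective stores the labels in small registers and reuses one large workspace to learn them. This reuse makes the bound proportional to both $J$ and $d$.

Let $C_0$ be a sufficiently large absolute constant.

**Assumption 1.** *A group of $N\ge2$ devices has $L_m\ge L$ and $d_m\ge D$. With $L_0=NL/M$ and $T=L_0H$,*

$$D\ge C_0\,T\log(MDK).$$

*In Task NC, $T\ge C_0$. In Task PL, $L_0/\mu\ge C_0$ and $\Delta/\epsilon\ge C_0$.*

Choose two disjoint *camps* of $h=\lfloor N/2\rfloor$ devices in the group. All other devices receive the zero function.

### A. From protocols to decision trees

Fix $S\ge2$. For every $n\ge8\ln S$, greedy selection and Hoeffding's inequality give words $a_1,\dots,a_S\in\{\pm1\}^n$ at pairwise Hamming distance at least $n/4$. With $\odot$ denoting the coordinatewise product, put

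$$Z_s=\{(u,\,u\odot a_s)/\sqrt n:\ u\in\{\pm1\}^n\}\subset\mathbb R^{2n}.$$

**Definition 3 (Encoding).** Let $\mathcal V$ be a finite set of variables with values in $[S]$ and lengths $n_\nu\ge8\ln S$. Each camp device holds a *table* of strings $v_{m,\nu}\in\{\pm1\}^{n_\nu}$. Put $b_{m,\nu}=(2v_{m,\nu},0)/\sqrt{n_\nu}$ in the first camp and $b_{m,\nu}=(0,2v_{m,\nu})/\sqrt{n_\nu}$ in the second. Let $b_\nu$ be their average over the $2h$ devices, so that $\|b_\nu\|\le\sqrt2$. The tables *$\eta$-encode* an assignment $(s_\nu)$ if $\operatorname{dist}(b_\nu,Z_{s_\nu})\le\eta$ for all $\nu$.

**Lemma 2 (Lifting).** *Let $0<\eta<1$, $\delta=(\eta/6)^2$ and $\gamma=\delta^2/3$. Suppose that $2^{\gamma n_\nu}\ge2M|\mathcal V|(MK+1)$ for all $\nu$. For every protocol on tables there is a decision tree with the following property. Every assignment has an $\eta$-encoding on which the protocol gives the tree's output and the camps upload at least*

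$$\frac{\gamma\delta h}{4}\sum_{\nu\text{ queried}}n_\nu-\log(MK+1)\quad\text{bits}.$$

*Proof.* View the protocol as a tree with two kinds of steps. The first announces the sender and round of the next camp upload, or that there is none, and has $r=MK+1$ outcomes. The second announces one message bit and has $r=2$. The inputs reaching any node form a product set. If the camps upload $B$ bits along a path, then $\sum\log r\le B+\log(MK+1)$ on that path.

The decision tree maintains a protocol node. For each device it also keeps a set $X_m$ of tables consistent with that node and a set $I_m$ of free variables. It starts at the root with all tables and all variables.

Let $Y_m$ be the projection of $X_m$ onto $I_m$, and let $Y_m^{-\nu}$ be its projection onto $I_m\setminus\{\nu\}$. A *$\nu$-line* is a fiber of the map $Y_m\to Y_m^{-\nu}$. The invariant is that $Y_m$ is nonempty and every $\nu$-line has at least $2^{(1-2\gamma)n_\nu}$ points. The line condition survives if we restrict coordinate $\nu$ arbitrarily and then remove $\nu$ from $I_m$, because lines in other directions keep that coordinate fixed.

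Define the deficiency

$$\Xi=\sum_m\Big(\sum_{\nu\in I_m}n_\nu-\log|Y_m|\Big)\ge0,$$

which starts at zero. For $\nu\in I_m$, call $(m,\nu)$ *thin* if $|Y_m|<2^{(1-\gamma)n_\nu}|Y_m^{-\nu}|$. Removing $\nu$ from $I_m$ never increases $\Xi$, and it decreases $\Xi$ by at least $\gamma n_\nu$ if the pair is thin. Until a leaf is reached, make one of three moves.

*Move 1: no pair is thin.* The children's projections cover $\prod_mY_m$. Go to a child whose projections satisfy $\prod_m|Y_m'|\ge\prod_m|Y_m|/r$. In particular $|Y'_m|\ge|Y_m|/r$ for each $m$. Repeatedly delete lines that violate the invariant, together with the tables above them. Each line is deleted at most once, so device $m$ loses at most

$$\sum_{\nu\in I_m}|Y_m^{-\nu}|\,2^{(1-2\gamma)n_\nu}\le|Y_m|\sum_\nu2^{-\gamma n_\nu}\le\frac{|Y_m'|}{2M}$$

points. The invariant is restored, and $\Xi$ grows by at most $\log r+1\le2\log r$.

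*Move 2: $(m,\nu)$ is thin, and fewer than $\lfloor\delta h\rfloor$ devices have released $\nu$.* Device $m$ *releases* $\nu$, meaning that $\nu$ is removed from $I_m$. Then $\Xi$ drops by at least $\gamma n_\nu$.

*Move 3: $(m,\nu)$ is thin, and exactly $\lfloor\delta h\rfloor$ devices have released $\nu$.* Query $\nu$, obtaining $s$, and write $n=n_\nu$. Give the first camp a target $u\in\{\pm1\}^n$ and the second the target $u\odot a_s$. Every device for which $\nu$ is free restricts its string to Hamming distance at most $\delta n$ from its target, and then removes $\nu$.

To choose $u$, recall a consequence of McDiarmid's inequality [21]: two subsets of the $n$-cube at Hamming distance at least $t$ have densities with product at most $e^{-t^2/n}$. For uniform $u$, each target is uniform. A given line therefore disappears with probability at most $2^{2\gamma n}e^{-\delta^2n}\le2^{-\gamma n}$. So for some $u$, the lost fractions of the projected sets sum to at most $M2^{-\gamma n}\le1/2$. With this $u$ the invariant holds, and $\Xi$ drops by at least $\gamma n-1\ge\gamma n/2$.

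At a leaf, the tree returns the protocol's output. Each queried variable has reduced $\Xi$ by at least $(\lfloor\delta h\rfloor+1)\gamma n_\nu/2\ge\gamma\delta hn_\nu/2$. The total increase is at most $2B+2\log(MK+1)$, which gives the stated bound for this path.

It remains to find an encoding that follows the path. Apply the restriction of Move 3, which does not need thinness, to every unqueried variable with its true value. Then pick any tables from the sets $X_m$. For each variable, all but $\delta h$ devices are within Hamming distance $\delta n_\nu$ of their targets. Each half of $b_\nu$ is thus within $2\delta+2\sqrt\delta$ of its normalized target, and $\operatorname{dist}(b_\nu,Z_{s_\nu})\le6\sqrt\delta=\eta$. ∎

We use the following variables. For each level $j\in[J]$ there is a *hint* $j$ of length $n$, and for each $s\in[S]$ there is a *test* $(j,s)$ of length $\ell$. A secret $w\in[S]^J$ gives hint $j$ the value $w_j$. It gives test $(j,s)$ the value 1 if $s=w_j$ and the value 2 otherwise.

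**Lemma 3.** *Let $S\ge Jn+2$. A decision tree that always identifies at least half of the labels $w_j$ queries variables of total length at least $Jn/2$ on some secret.*

*Proof.* Answer 2 to every test of a level whose hint has not been queried. When a hint is queried, return an untested label and answer consistently afterwards. If the tree stops below total length $Jn/2$, more than half of the hints are unqueried. Each such level has two untested labels, so its label can be chosen to differ from the output. ∎

### B. The hard objective

Call a $C^2$ map *tame* if its value and first two derivatives are bounded by absolute constants in operator norm. Besides the product and chain rules, we use two facts.

- If $p\ge0$ has bounded Hessian, then $\|\nabla p\|^2\le Cp$. Hence $\varphi(p)$ is tame for any fixed smooth $\varphi$ that is eventually constant.
- A finite sum of $C^2$ maps with pairwise disjoint nonzero sets obeys any derivative bounds common to its terms. Indeed, on a dense open set it locally equals one term or zero.

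Fix a smooth nondecreasing $U$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Write $U_a(t)=U(t-a)$ and $\bar U_a=1-U_a$.

**Lemma 4 (Decoders).** *There is an absolute $\rho\in(0,1)$ such that, for each code length $n$, there are tame functions $\psi_s:\mathbb R^{2n}\to[0,1]$ with pairwise disjoint nonzero sets and $\psi_s=1$ within distance $2\rho$ of $Z_s$.*

*Proof.* For $z=(z',z'')$, put

$$p_s(z)=\|z''-a_s\odot z'\|^2+\frac1n\sum_{i=1}^n\bar U_1\big(4n(z_i')^2\big),\qquad\psi_s=\bar U_1(50p_s).$$

The function $p_s$ is nonnegative, has bounded Hessian and vanishes on $Z_s$. Thus $\psi_s$ is tame, and $p_s\le C\operatorname{dist}(\cdot,Z_s)^2$ gives $\rho$.

Suppose that $p_s,p_{s'}\le1/25$ with $s\ne s'$. Then $\|(a_s-a_{s'})\odot z'\|^2\le0.16$. However, at most $n/25$ coordinates have $4n(z_i')^2\le1$. The same quantity is therefore at least $\frac14-\frac1{25}=0.21$, a contradiction. ∎

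Using the code of length $\ell$, let $c_s=10a_s/\sqrt\ell$. These points have norm 10 and mutual distances at least 10. Define

$$\phi(u)=\int_0^u\bar U_8,\qquad \phi_\infty=\phi(9),\qquad\Gamma(u)=\int_u^\infty\bar U_{1600},$$

$$\zeta_s(x)=\bar U_9(\|x-c_s\|^2),\qquad\omega(x)=(\|x\|-10)_+^2 .$$

The function $\omega$ is convex and 2-smooth. Let $\pi$ be a tame radial 1-Lipschitz map that is the identity on the ball of radius 3 and has constant norm outside the ball of radius 4.

Fix $\beta\in(0,\frac14]$ with $\beta\,\Gamma(0)\sup U'\le\frac12$, which also gives $\beta\Gamma(0)\le\frac12$. Four more absolute constants are chosen in order: $\Lambda\ge1$ large, then $\Lambda'\ge\max(\Lambda,4/\rho^2)$ large, and then $\eta\le\min(\rho,1/(2\Lambda'))$ and $\epsilon_0\le1$ small. In this subsection $C$ does not depend on these four.

Take scales $1=\sigma_0\ge\dots\ge\sigma_J>0$. The model consists of a scalar $x_0$, registers $x_j\in\mathbb R^\ell$, test spaces $y_j\in\mathbb R^{2\ell}$, and one workspace $z\in\mathbb R^{2n}$. Write $\hat x_j=x_j/\sigma_j$, $\hat y_j=y_j/\sigma_j$ and $\hat z_j=z/\sigma_j$. Put $\Phi_0=e_0=(x_0-2)^2$ and $E_j=e_0+\dots+e_j$, where for $j\ge1$

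$$\begin{aligned}
e_j&=\phi_\infty-\psi_1(\hat y_j)\sum_s\big[\phi_\infty-\phi(\|\hat x_j-c_s\|^2)\big],\\
g_j&=\bar U_2(E_{j-1})\,U_3(e_j),\qquad\chi_j=\bar U_1(E_{j-1})\,U_4(e_j),\\
P_j&=\tfrac12\|\hat y_j\|^2+\sum_s\big[\zeta_s(\hat x_j)^2-\zeta_s(\hat x_j)\langle\pi(\hat y_j),b_{j,s}\rangle\big],\\
\Phi_j&=e_j+\omega(\hat x_j)+\Lambda'P_j,\\
\Psi_j&=\Lambda\big[g_j^2-g_j\langle\pi(\hat z_j),b_j\rangle\big]-\beta\chi_j\,\Gamma\Big(\big\|\hat x_j-\sum_s\psi_s(\hat z_j)c_s\big\|^2\Big).
\end{aligned}$$

Here $b_j$ and $b_{j,s}$ are the averages for hint $j$ and test $(j,s)$. The objective is

$$F=\sum_{j=0}^J\sigma_j^2\Phi_j+\frac\Lambda2\|z\|^2+\sum_{j=1}^J\sigma_j^2\Psi_j.\tag{2}$$

The term $P_j$ loads the test of the label held in register $j$, and $e_j$ rewards a correct label. The term $\Psi_j$ loads the hint of the first unfinished level and pushes its register toward the decoded label.

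Call level $j$ *active* if $g_j\ne0$. This forces $E_{j-1}<3<e_j$, so at most one level is active. Moreover, $\chi_j\ne0$ implies $g_j=1$. At an inactive level the nonnegative functions $g_j,\chi_j$ vanish, so their gradients and $\nabla\Psi_j$ vanish too.

Let $F_m$ be (2) with every $b_\nu$ replaced by $b_{m,\nu}$. It depends only on the table of device $m$. Since (2) is affine in the $b_\nu$, we have $F=\frac1{2h}\sum_mF_m$.

From now on the tables $\eta$-encode a secret $w$. Put

$$r_0=|x_0-2|,\qquad r_j=\|\hat x_j-c_{w_j}\|,\qquad t_j=\sum_s\zeta_s(\hat x_j)b_{j,s},\qquad\xi_\nu=1-\tfrac12\|b_\nu\|^2\in[0,2\eta].$$

For $\|t\|\le\sqrt2$, let $Q(y,t)=\frac12\|y\|^2-\langle\pi(y),t\rangle+\frac12\|t\|^2$. It equals $\frac12\|y-t\|^2$ when $\|y\|\le3$. Otherwise both $Q$ and $\|\nabla_yQ\|$ exceed 1. Hence

$$Q\ge\tfrac12\min(1,\|y-t\|)^2,\qquad\|\nabla_yQ\|\ge\min(1,\|y-t\|).\tag{3}$$

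Completing squares gives

$$P_j=Q(\hat y_j,t_j)+\sum_s\zeta_s(\hat x_j)^2\xi_{j,s},\qquad\tfrac12\|\hat z_j\|^2+g_j^2-g_j\langle\pi(\hat z_j),b_j\rangle=Q(\hat z_j,g_jb_j)+g_j^2\xi_j.\tag{4}$$

**Lemma 5.** *Every $F_m$ is $C_1$-smooth for an absolute $C_1\ge1$, and $\nabla F_m(0)$ does not depend on the tables. The minimum of $F$ is $F^*=\Lambda'\sum_{j\ge1}\sigma_j^2\xi_{j,w_j}$, and*

$$F(0)-F^*\le9\sum_{j=0}^J\sigma_j^2,\qquad F-F^*\ge\sum_{j\ge1:\ r_j>2}\sigma_j^2.\tag{5}$$

*Proof.* The $\Phi_j$ have Lipschitz gradients and act on disjoint blocks. In the rescaled variables, $E_j$ is nonnegative with a bounded block-diagonal Hessian, so $g_j$, $\chi_j$ and $\Psi_j/\Lambda$ are tame. The term $\Psi_j$ involves only scales at least $\sigma_j$. In the original variables, $\sigma_j^2\Psi_j$ therefore has gradient at most $C\Lambda\sigma_j$ and Hessian at most $C\Lambda$. These terms have disjoint nonzero sets. The argument uses only $\|b_\nu\|\le2$, so it proves smoothness of each $F_m$.

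Near the origin all $\zeta_s$ and $g_j$ vanish, so the tables do not enter. Also $F(0)\le9\sum_j\sigma_j^2$ and $F^*\ge0$.

By (3) and (4), $F-F^*\ge\sum_{j\ge1}\sigma_j^2V_j$, where $V_j=\Phi_j-\Lambda'\xi_{j,w_j}-\frac12\chi_j$. Recall that $\Lambda'\xi_{j,w_j}\le1$. If $e_j>4$, then $V_j\ge1$. If $e_j\le4$, then $\chi_j=0$, $\psi_1(\hat y_j)>0$, and $\|\hat x_j-c_s\|\le2$ for some $s$. There are two cases.

- If $s=w_j$, then (4) gives $V_j\ge0$.
- If $s\ne w_j$, then $b_{j,s}$ is within $\rho$ of $Z_2$, so Lemma 4 forces $\|\hat y_j-b_{j,s}\|\ge\rho$. Thus $\Lambda'P_j\ge2$ and $V_j\ge1$.

This proves (5). The value $F^*$ is attained at $x_0=2$, $\hat x_j=c_{w_j}$, $\hat y_j=b_{j,w_j}$, $z=0$. ∎

**Lemma 6.** *If $\|\nabla F(\theta)\|\le\epsilon_0\sigma_k$, then $\sum_{j=0}^kr_j^2<3$, and $\|\hat y_j-t_j\|<\rho$ for $1\le j\le k$.*

*Proof. Step 1: the tests are read correctly.* For $1\le j\le k$, the vector $\sigma_j^{-1}\nabla_{y_j}F$ differs from $\Lambda'\nabla_yQ(\hat y_j,t_j)$ by at most $C\Lambda$. For $\Lambda'$ large, (3) gives $\|\hat y_j-t_j\|<\rho$, and this persists near $\theta$.

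If $\|\hat x_j-c_s\|<3$, then $t_j=b_{j,s}$. By Lemma 4, $\psi_1(\hat y_j)$ is then 1 for $s=w_j$ and 0 otherwise. If there is no such $s$, then $e_j=\phi_\infty$. So $e_j=\phi(r_j^2)$ near $\theta$ in all cases.

Since $\phi(u)=u$ on $[0,8]$, we are done if $E_k<3$. Suppose that $E_k\ge3$, and let $i\le k$ be the first index with $E_i>1$.

*Step 2: the hint is read correctly.* If a level $p$ is active, then $i\le p\le k$. The vector $\sigma_p^{-1}\nabla_zF$ differs from $\Lambda\nabla_yQ(\hat z_p,g_pb_p)$ by at most $C$. For $\Lambda$ large, (3) gives $\|\hat z_p-g_pb_p\|<\rho$ near $\theta$. Wherever $\chi_p\ne0$ we have $g_p=1$, so the decoder returns $c_{w_p}$. Thus the last term of $\Psi_p$ equals $-\beta\chi_p\Gamma(r_p^2)$ near $\theta$.

*Step 3: comparison with an ideal function.* Let

$$G(x)=e_0+\sum_{j=1}^k\sigma_j^2\big[\phi(r_j^2)+\omega(\hat x_j)-\beta\chi_j\Gamma(r_j^2)\big],$$

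with $\chi_j$ computed from $e_j=\phi(r_j^2)$. By (4), $F-G$ consists near $\theta$ of three kinds of terms.

- The squares $\frac{\Lambda'}2\|y_j-\sigma_jt_j\|^2$ for $j\le k$, and $\frac\Lambda2\|z-\sigma_pg_pb_p\|^2$, which is $\frac\Lambda2\|z\|^2$ if no level is active. Each accounts for the whole gradient of $F$ in its variable $y_j$ or $z$, and each center is $C$-Lipschitz in $x$. The test squares act on disjoint blocks. The total $x$-gradient of these terms is therefore at most $C\|\nabla F\|$.
- The errors $\Lambda'\sigma_j^2\sum_s\zeta_s^2\xi_{j,s}$ and $\Lambda\sigma_p^2g_p^2\xi_p$. Those with $j<i$ are locally constant, because $r_j\le1$. Their total gradient in $x_0,\dots,x_i$ is at most $C\Lambda'\eta\sigma_i$.
- Terms that involve only blocks beyond $k$ or have zero gradient at $\theta$.

Consequently

$$\|\nabla_{x_0,\dots,x_i}G\|\le C(\epsilon_0+\Lambda'\eta)\,\sigma_i.\tag{6}$$

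*Step 4: the ideal gradient is large.* Apart from the $\omega$ terms, $G$ is a function of the numbers $u_j=r_j^2$. Increasing $u_j$ can only decrease later gates, and this increases $G$. By the choice of $\beta$, the partial derivative in $u_j$, for $j\ge1$, is at least

$$\sigma_j^2\big[\tfrac12\phi'(u_j)+\beta\chi_j|\Gamma'(u_j)|\big]\ge0.$$

For $j=0$ it is at least 1. Convexity also gives $\langle\nabla\omega(\hat x_j),\hat x_j-c_{w_j}\rangle\ge\omega(\hat x_j)\ge0$.

Let $1\le j\le i$. If $u_j\le8$, the bracket is at least $1/2$. If $8<u_j\le1600$, then $j=i$ and $\chi_i=1$, so it is at least $\beta$. If $u_j>1600$, then $\omega(\hat x_j)\ge(r_j-20)^2\ge r_j^2/4$. Pairing the gradient with $\hat x_j-c_{w_j}$ gives $\|\nabla_{x_j}G\|\ge\beta\sigma_jr_j$ in each case. This bound also holds for $j=0$.

Since $\sum_{j\le i}r_j^2\ge E_i>1$, the left side of (6) is at least $\beta\sigma_i$. This is a contradiction for $\eta$ and $\epsilon_0$ small. ∎

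We now fit the construction into $\mathbb R^D$. Take $S=D^2$, $n=\lfloor D/4\rfloor$ and $1\le J\le T$, so that $|\mathcal V|\le2D^3$ and $S\ge Jn+2$. Some $\ell=O(\log(MDK))$ meets the length conditions of Definition 3 and Lemma 2. Assumption 1 gives $n\ge\ell$ and $1+3J\ell+2n\le D$. Unused coordinates are ignored.

For a scale $\varrho>0$, give each camp device the $L$-smooth loss $f_m(\theta)=(L\varrho^2/C_1)F_m(\theta/\varrho)$. Then

$$f(\theta)=\lambda\varrho^2F(\theta/\varrho),\qquad\lambda=\frac{2hL}{C_1M}\in\Big[\frac{L_0}{2C_1},\,L_0\Big].\tag{7}$$

**Lemma 7.** *Under Assumption 1, suppose that on every encoded secret the output of a protocol, divided by $\varrho$, has $r_j\le2$ for at least $J/2$ levels $j\ge1$. Then the camps upload at least $cNDJ$ bits on one of these instances.*

*Proof.* By Lemma 5 the public initial gradients do not depend on the tables, so this is a protocol on tables. Rounding each rescaled register to its nearest codeword identifies half of the labels. Lemmas 2 and 3 give at least $\gamma\delta hJn/8-\log(MK+1)$ bits. For $C_0$ large, the second term is at most half of the first. ∎

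### C. Lower bound for the general non-convex case

**Theorem 2.** *Under Assumption 1, every deterministic protocol for Task NC has an instance on which the group uploads at least*

$$c\,\frac{N^2LD}{M}\cdot\frac{\Delta}{\epsilon^2}\quad\text{bits}.$$

*Proof.* Take all $\sigma_j=1$, $\varrho=\epsilon/(\lambda\epsilon_0)$ and $J=\lfloor\epsilon_0^2\lambda\Delta/(18\epsilon^2)\rfloor$. Then $\max(1,cT)\le J\le T$. By (5) and (7), the initial gap is at most $18J\lambda\varrho^2\le\Delta$. An $\epsilon$-stationary point of $f$ corresponds to $\|\nabla F\|\le\epsilon_0$. Lemma 6 with $k=J$ gives $r_j\le2$ at every level, and Lemma 7 applies. ∎

### D. Lower bound under the Polyak-Łojasiewicz condition

**Lemma 8.** *If $\kappa\ge2$ and $\sigma_j^2=(1-1/\kappa)^j$, then $\|\nabla F\|^2\ge2(F-F^*)/(C_2\kappa)$ everywhere, for an absolute $C_2\ge1$.*

*Proof.* Fix a point and let $A=\|\nabla F\|$. Let $k$ be the largest index with $\epsilon_0\sigma_k\ge A$, or $k=-1$ if there is none. By Lemma 6, no level up to $k$ is active. Later levels have $\sigma_j<A/\epsilon_0$. Hence the last sum in (2) has absolute value at most $CA^2$ and gradient at most $CA$. The rest of (2) is separable, so

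$$\sum_j\sigma_j^2\|\nabla\Phi_j\|^2+\Lambda^2\|z\|^2\le CA^2,$$

where $\nabla\Phi_j$ is taken in the rescaled variables.

For $1\le j\le k$, Lemma 6 shows that $\Phi_j-\Lambda'\xi_{j,w_j}$ locally equals

$$r_j^2+\omega(\hat x_j)+\tfrac{\Lambda'}2\|\hat y_j-b_{j,w_j}\|^2 .$$

This function is 1-strongly convex with minimum zero, so it is at most $\|\nabla\Phi_j\|^2$. Likewise $\Phi_0\le\|\nabla\Phi_0\|^2$.

For the remaining levels, $\Phi_j$ is a tame function plus $\omega(\hat x_j)+\frac{\Lambda'}2\|\hat y_j\|^2$. Since $\omega=\|\nabla\omega\|^2/4$, we get $\Phi_j\le C+C\|\nabla\Phi_j\|^2$. Summing over all levels,

$$F-F^*\le CA^2+C\sum_{j>k}\sigma_j^2\le C\kappa A^2 .\qquad∎$$

**Theorem 3.** *Under Assumption 1, every deterministic protocol for Task PL has an instance on which the group uploads at least*

$$c\,\frac{N^2LD}{M\mu}\log\frac\Delta\epsilon\quad\text{bits}.$$

*Proof.* Use the scales of Lemma 8 with

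$$\kappa=\Big\lfloor\frac{\lambda}{C_2\mu}\Big\rfloor,\qquad J=\kappa\Big\lfloor\log_4\frac{\Delta}{18\epsilon}\Big\rfloor,\qquad\lambda\varrho^2=\frac{\Delta}{9\kappa}.$$

Assumption 1 gives $2\le\kappa\le J$ and $cT\le J\le T$. By Lemma 8 and (7), $f$ satisfies the $\mu$-PŁ condition. By (5), its initial gap is at most $\Delta$. An $\epsilon$-optimal point has

$$F-F^*\le\frac{9\kappa\epsilon}{\Delta}\le\frac\kappa2\,4^{-J/\kappa}\le\frac\kappa2\,\sigma_J^2 .$$

By (5), at most $\kappa/2\le J/2$ levels have $r_j>2$. Lemma 7 applies. ∎

## V. Consequences and Discussion

In this section $K\ge C_0\bar LH$, so Algorithm 1 has enough rounds. The *optimal cost* is the least worst-case bit count of a deterministic protocol.

### A. Homogeneous devices

**Corollary 1.** *Let $M\ge2$, $L_m=L$ and $d_m=d$, and let Assumption 1 hold with $N=M$ and $D=d$. The optimal cost is*

$$\Theta\Big(\frac{MdL\Delta}{\epsilon^2}\Big)\ \text{ in Task NC},\qquad\Theta\Big(\frac{MdL}{\mu}\log\frac\Delta\epsilon\Big)\ \text{ in Task PL}.$$

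*Proof.* Here $\mathcal C=MdL$, and in Task PL we have $\sum_md_m\le\mathcal C/\mu$. Combine Theorems 1–3. ∎

**Remark (Compared to AQUILA).** In this regime the bit count implied by [1] exceeds the optimum by a factor $O(\log d)$. Algorithm 1 removes that factor and needs no assumption on quantization errors. No further deterministic refinement gains more than a constant. In particular, any correct deterministic method with $O(d\log d)$-bit messages makes $\Omega(MLH/\log d)$ uploads on some instance.

**Remark (Compared to randomized compression).** For $d\ge\sqrt M$, MARINA [5] reaches $\mathbb E\|\nabla f\|^2\le\epsilon^2$ with an expected $O(\sqrt M\,dL\Delta/\epsilon^2)$ transmitted real numbers after initialization. Up to the word length, determinism therefore costs a factor of at least $\sqrt M$ in the regime of Corollary 1.

### B. Non-homogeneous devices

**Corollary 2.**

*(a) Suppose that the devices form $R$ tiers, that $(L_m,d_m)$ is constant on each tier, and that each tier satisfies Assumption 1 with these values. In both tasks the optimal cost lies between $c\,\mathcal CH/R^2$ and $C\,\mathcal CH$.*

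*(b) Suppose that $d_m=d$ and $L_1=L_2\ge\dots\ge L_M$. Let $N$ maximize $N^2L_N$, and let the first $N$ devices satisfy Assumption 1 with $L=L_N$ and $D=d$. In Task NC the optimal cost lies between $c\,\mathcal CH/\log^2M$ and $C\,\mathcal CH$.*

*Proof.* In (a), some tier has $N\sqrt{LD}\ge\frac1R\sum_m\sqrt{L_md_m}$. Apply Theorem 2 or 3 to it. In Task PL each tier has $ND\le N^2LD/(M\mu)$, so $\sum_md_m\le\mathcal C/\mu$ and the extra term of Theorem 1 is absorbed.

In (b), $N\ge2$ because $L_1=L_2$. Also $\sqrt{L_j}\le N\sqrt{L_N}/j$, so $\sum_j\sqrt{L_j}\le N\sqrt{L_N}(1+\ln M)$. Apply Theorems 1 and 2. ∎

Device selection thus gives worst-case savings when the devices differ. For example, let $d_m=d$, let $N$ devices have smoothness $L$, and let the others have smoothness $L(N/M)^2$. Then $\mathcal C\le4dLN^2/M$. Full participation for $\bar LH$ rounds costs at least $NdLH$ bits, even at one bit per coordinate. In Task NC the thresholds (1) save a factor $\Omega(M/N)$.

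## VI. Conclusions and Future Work

In high dimension, deterministic federated learning with a common smoothness constant needs a constant number of bits per coordinate, device and gradient step. This holds in the non-convex and PŁ settings, even with unlimited local computation. For a bounded number of tiers satisfying Assumption 1, square-root thresholds attain the optimal cost up to a constant factor. These are worst-case statements, and they do not conflict with the savings that [1] measures on particular datasets.

Three questions remain. The first is to remove the factors $R^2$ and $\log^2M$ from Corollary 2. The second is to treat dimensions below the threshold of Assumption 1. The third is to determine how many random bits a protocol needs to beat the deterministic bound.
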